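# The Cost of Exploiting Symmetries in MCMC: Tight Bounds for Translation Moves With an Application to SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Metropolis-Hastings (MH) move that is a symmetry of most factors of the target needs to evaluate only the remaining ones. We determine how much this can save in the worst case for translation symmetries. Consider a Gaussian model with $n$ positions and $m$ relative measurements, whose precisions are within a factor $\rho$ of each other. Consider reversible mixtures of moves that are selected independently of the state, translate at most $k$ rigid pieces, and pay for every factor they do not preserve. For $\rho\le\sqrt n$ and $k\le n^{1/\log\log n}$, the best such mixture needs, on the worst graph,

$$\Theta\big((1+\sqrt\rho/k)\,m\log n\big)$$

factor evaluations per relaxation time. Thus extra pieces remove the penalty for unequal precisions, but throughout this range they cannot remove the logarithm. The upper bound extends to strongly log-concave, smooth factors, with a loss depending on their condition number. On a two-lap SLAM problem with $T$ time steps and known headings, the MCMC-SLAM moves cost $\Omega(T^3)$ in this model, while ours cost $O(T\log T)$.

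## 1 INTRODUCTION

Posterior distributions in robotics and spatial statistics are often products of factors that depend only on relative positions. Moving a set of variables rigidly then changes only the factors on the boundary of the set. A Markov Chain Monte Carlo (MCMC) algorithm can therefore propose a change to many variables while inspecting little of the model.

Shariff, György and Szepesvári (2015), henceforth SGS, develop this idea into a general MH algorithm for mixtures of group moves. They recommend groups that preserve as many factors as possible. For simultaneous localization and mapping (SLAM) they recover the MCMC-SLAM method of Torma et al. (2010), and they observe that the time per step is governed by the number of factors that change. Their theorems establish correctness. They leave open how efficient a well-chosen mixture can be.

We answer this question for translation groups, in the cost model their observation suggests. Our main contribution is a lower bound that holds for all choices of pieces, proposals and state-independent mixture weights. We also construct a mixture that matches it up to an absolute constant. For Gaussian Gibbs samplers that move one piece at a time, the two bounds are asymptotically within a factor of $\pi$.

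Section 2 states the problem and discusses earlier work. Section 3 gives the lower bounds and Section 4 the construction. Section 5 treats MCMC-SLAM, and Section 6 concludes. The supplementary material contains the proofs.

## 2 MOTIVATION AND PROBLEM STATEMENT

Suppose a robot drives twice around a loop. Moving one pose is cheap, but a long trajectory relaxes slowly under such moves. Moving all poses after time $t$ has a large effect, but may disturb a constant fraction of the observations. We then pay for the boundary twice: its factors must be evaluated, and together they force the displacement to be small. A good measure of efficiency must account for both effects.

Let $(V,E)$ be a connected loopless multigraph with $n\ge2$ vertices, $m$ edges and a root $o$. Vertex $v$ has position $x_v\in\mathbb R^\nu$, with $x_o=0$. The target $P$ has density proportional to $e^{-U}$, where

$$U(x)=\sum_{e=uv}U_e(x_u-x_v).$$

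**Assumption 1.** *Each $U_e$ is $C^2$ and satisfies $c_eI\preceq\nabla^2U_e\preceq\kappa c_eI$ for a precision $c_e\in[1,\rho]$.*

The case $\kappa=1$ is the *Gaussian target*. For $g:V\to\mathbb R$ put

$$\mathcal E(g)=\sum_{e=uv}c_e(g_u-g_v)^2,\qquad \partial g=\{uv\in E: g_u\ne g_v\}.$$

The grounded Laplacian $L$ is the matrix on $V\setminus\{o\}$ with $g^\top Lg=\mathcal E(g)$ whenever $g_o=0$. For a set $S$ we write $\partial S=\partial\mathbf 1_S$ and $c(\partial S)=\mathcal E(\mathbf 1_S)$. Logarithms are natural, and $c_0,C_0,n_0$ denote positive absolute constants.

A *$k$-piece move* consists of at most $k$ disjoint nonempty subsets of $V\setminus\{o\}$, which need not be connected. Its group translates each piece separately and fixes the other vertices. An edge is *broken* unless its endpoints lie in the same piece or are both fixed. Let $\partial_i$ be the set of edges broken by move $i$.

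A *$k$-piece sampler* is a finite mixture $Q(x,dy)=\sum_i a_i(x)Q_i(x,dy)$ in which

- $Q_i(x,\cdot)$ is supported on the orbit of $x$ under a $k$-piece move, and
- each measure $P(dx)\,a_i(x)\,Q_i(x,dy)$ is symmetric.

This includes the SGS mixture algorithm with arbitrary proposals on these groups or their subgroups. It also includes *Gibbs samplers*, which resample exactly on the orbit. Except in Remark 1 and the last claim of Theorem 5, we require the following.

**Assumption 2.** *Each $a_i$ is invariant under the group of move $i$.*

Constant weights are the main example. With $\bar a_i=\mathbb E_Pa_i$, define

$$\operatorname{gap}(Q)=\inf_f\frac{\langle f,(I-Q)f\rangle_P}{\operatorname{Var}_Pf},\qquad \operatorname{cost}(Q)=\frac{\sum_i\bar a_i|\partial_i|}{\operatorname{gap}(Q)}.$$

The cost is the expected number of broken factors per relaxation time. Designing the mixture is not charged.

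Moves of this kind go back to multigrid Monte Carlo (Goodman and Sokal, 1989) and its group formulation (Liu and Sabatti, 2000). Grabenstein and Pinn (1992) analyze how the boundary of a block limits its displacement. Kazashi et al. (2024) prove linear cost per sample for Gaussian multigrid on grids. That method works with precomputed coarse operators, so it lies outside our cost model. Hayes and Sinclair (2007) prove an $\Omega(n\log n)$ lower bound on the *mixing* time of single-site dynamics on bounded-degree graphs. Our logarithm is already present in the work per *relaxation* time, and our moves are nonlocal.

On general graphs, the closest work we know is the Laplacian solver of Henzinger et al. (2020). It shifts fundamental cuts of a low-stretch spanning tree and needs $O(m\log n\log\log n)$ shifts per constant reduction in error. A shift may break $\Theta(m)$ edges, and they prove a conditional lower bound for the associated data structure problem. Remark 2 shows that the cuts of a fixed tree can cost $\Omega(n^2)$ even when $m=O(n)$. Wice (2026) uses cuts as coordinates for optimization, and avoids large boundaries by subsampling them.

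Our construction borrows the heat-kernel and entropy argument behind the localization bound for electrical flows of Gurel-Gurevich et al. (2026), which sharpened Schild et al. (2018). We add a rounding of heat kernels into rigid moves. Our treatment of non-Gaussian factors adapts Ascolani et al. (2024). We know of no earlier lower bound on this cost over all choices of rigid moves.

## 3 THE LIMITS OF GROUP MOVES

A *SLAM graph* consists of a path of poses starting at $o$, together with landmarks that are adjacent only to poses.

Let $\mathcal C(n,k,\rho)$ be the supremum of $\inf_Q\operatorname{cost}(Q)/m$. The supremum is over Gaussian targets with at most $n$ vertices and precisions in $[1,\rho]$, and the infimum is over $k$-piece samplers.

**Theorem 1.** *If $n\ge n_0$, $1\le\rho\le\sqrt n$ and $1\le k\le n^{1/\log\log n}$, then*

$$c_0\Big(1+\frac{\sqrt\rho}{k}\Big)\log n\;\le\;\mathcal C(n,k,\rho)\;\le\;17\Big(1+\frac{\sqrt\rho}{k}\Big)\log n .$$

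*The lower bound holds already for SLAM graphs.*

The two terms of the lower bound come from different examples.

### 3.1 Many Pieces

**Theorem 2.** *For every $n\ge n_0$ there is a Gaussian target on a SLAM graph with at most $n$ vertices and unit precisions such that, for all $\delta\in[0,1]$ and $k\le n^\delta$, every $k$-piece sampler has*

$$\operatorname{cost}(Q)\ge c_0\,m\,(\log n)^{1-4\delta}.$$

For $\delta=1/\log\log n$ the right side is $c_0e^{-4}m\log n$.

The example is a box in $\mathbb Z^d$ with $d$ of order $\log n/\log\log n$. The Sobolev inequality there controls the $\ell_{d/(d-1)}$ norm. On $k$ coordinates this norm is within $k^{1/d}$ of the $\ell_1$ norm. Grothendieck's inequality then shows that, for a suitable measure of progress per broken edge, $k$ pieces can gain only a factor $O(k^{2/d})$.

### 3.2 Unequal Precisions

Put $\Gamma=(1+\sqrt\rho)^2/(4\sqrt\rho)$, so that $\Gamma=1$ when $\rho=1$.

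**Theorem 3.** *(a) For $n\ge n_0$ and $1\le\rho\le\sqrt n$ there is a Gaussian target on a SLAM graph with at most $n$ vertices and precisions in $\{1,\rho\}$ on which, for every $k$, every $k$-piece sampler costs at least $c_0(\sqrt\rho/k)\,m\log n$.*

*(b) For fixed $\rho$ there are Gaussian targets on planar graphs, with precisions in $\{1,\rho\}$ and $n\to\infty$, on which every one-piece sampler costs at least $(\Gamma/\pi-o(1))\,m\log n$. Every one-piece Gibbs sampler costs at least $(2\Gamma/\pi-o(1))\,m\log n$.*

## 4 AN OPTIMAL MIXTURE

Let $d_v$ be the unweighted degree of $v$, let $\mathsf D=\operatorname{diag}(d_v)$, and let $\mathsf L$ be the weighted Laplacian on all of $V$. For $z\in V$ and $t>0$, the heat kernel

$$h=h_{z,t}=e^{-t\mathsf D^{-1}\mathsf L}\,\mathbf 1_z/d_z$$

is positive and nonconstant, and satisfies $\sum_vd_vh_v=1$. Put $A=\sum_{uv\in E}|h_u-h_v|\in(0,1]$. We round $h$ into the *staircases*

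$$g_s(v)=\frac1k\sum_{j=0}^{k-1}\mathbf 1\{\log h_v>s+jA/k\},\qquad s\in\mathbb R.$$

Translating each $x_v$ by $(g_s(v)-g_s(o))\,y$, for $y\in\mathbb R^\nu$, is a subgroup of a $k$-piece move that breaks exactly $\partial g_s$. Define

$$\phi(g)=\sqrt{\mathcal E(g)\,|\partial g|},\qquad Z=\int\phi(g_s)e^s\,ds,\qquad\gamma=\frac1k\sum_{j=0}^{k-1}e^{-jA/k}.$$

Here $g_s$, $Z$ and $\gamma$ depend on $(z,t)$. Only finitely many nonzero functions $g$ have the form $g_s-g_s(o)$. Give each the weight

$$w_g=\frac{2}{\phi(g)}\sum_zd_z\int_0^\infty\frac{Z}{\gamma^2}\int\mathbf 1\{g_s-g_s(o)=g\}\,e^s\,ds\,dt. \tag{1}$$

Set $B=2\Gamma$ if $k=1$, and $B=17(1+\sqrt\rho/k)$ otherwise.

**Proposition 1.** *On every connected graph with precisions in $[1,\rho]$,*

$$\sum_gw_g\,gg^\top\succeq L^{-1}\qquad\text{and}\qquad\sum_gw_g\,\mathcal E(g)\,|\partial g|\le B\,m\log n.$$

**Procedure 1.** From state $x$:

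1. Choose $g$ with probability proportional to $w_g\mathcal E(g)$.
2. Draw $y\sim N\big(0,I/(2\kappa\nu\mathcal E(g))\big)$ and set $x'_v=x_v+g_vy$.
3. Move to $x'$ with probability $\min\{1,e^{U(x)-U(x')}\}$, evaluating only the factors in $\partial g$.

The *exact version* replaces steps 2 and 3 by a draw of $y$ from its conditional distribution. If the state is stored as the differences $x_u-x_v$, a step reads and writes only the entries in $\partial g$.

**Theorem 4.** *Under Assumption 1, for every graph and every $k\ge1$:*

*(a) The exact version has cost at most $\kappa B\,m\log n$. From any start with finite relative entropy with respect to $P$, it reduces that entropy to an $\varepsilon$ fraction after breaking at most $\kappa B\,m\log n\log(1/\varepsilon)+m$ factors in expectation.*

*(b) Procedure 1 has cost at most $C_0\nu\kappa^2B\,m\log n$.*

Theorems 2, 3(a) and 4(a) together give Theorem 1. The supplement also replaces (1) by a mixture of polynomial size, at a constant-factor loss.

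## 5 APPLICATION TO SLAM

Suppose the robot's headings are known, so that the poses $X_0=o,X_1,\dots,X_T$ and landmarks $Y_i$ are positions. MCMC-SLAM anchors landmark $i$ at a time $b(i)$ when it was observed. Each move translates either one landmark or a set

$$S_t=\{X_s:s\ge t\}\cup\{Y_i:b(i)\ge t\}.$$

In the *two-lap problem*, $T=2r$ with $r\ge4$ even, and landmark $i\in\{1,\dots,r\}$ is observed at times $i$ and $i+r$. All factors are Gaussian with unit precision.

**Theorem 5.** *On the two-lap problem, the exact version of Procedure 1 with $k=1$ costs at most $4T\log(2T)$. Every sampler built from single-vertex moves and the sets $S_t$, for any collection of anchorings, costs at least $T^3/(512\pi^2)$. With one fixed anchoring, the cost is $\Omega(T^3/\log T)$ even without Assumption 2.*

Tuning the anchors, proposals or weights therefore cannot make MCMC-SLAM efficient on this problem. Changing the translated sets does.

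## 6 CONCLUSIONS AND FUTURE WORK

For translation symmetries, and in the range of Theorem 1, we have determined the worst-case cost of the best mixture of rigid moves up to an absolute constant.

Our lower bounds concern reversible samplers that pay for every broken factor. They do not apply to algorithms that aggregate or subsample factors. We leave open whether nonreversible chains or unrestricted state-dependent selection can remove the logarithm. The optimal cost for $k=n^\delta$ with fixed $\delta$ is also open, as is the corresponding question for SLAM with unknown headings.

## SUPPLEMENTARY MATERIAL: PROOFS

### Certificates for Lower Bounds

Let $P$ be Gaussian, and let $x^1$ be the vector of first spatial coordinates. Its covariance is $L^{-1}$. If the columns of $\Pi_i$ are the indicators of the pieces of move $i$, then the covariance of $x^1$ given the orbit is $\Sigma_i=\Pi_i(\Pi_i^\top L\Pi_i)^{-1}\Pi_i^\top$. Equivalently,

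$$\xi^\top\Sigma_i\xi=\max\{(\xi^\top g)^2: g\in\operatorname{range}\Pi_i,\ \mathcal E(g)\le1\}. \tag{2}$$

The same formula without the range constraint gives $\xi^\top L^{-1}\xi$. For a single piece $S$ we have $\Sigma_i=\mathbf 1_S\mathbf 1_S^\top/c(\partial S)$.

Call $(\Xi,\beta)$ a *certificate* for a family of moves if $\Xi\succeq0$ and $\operatorname{tr}(\Xi\Sigma_i)\le\beta|\partial_i|$ for every move in the family.

**Lemma 1.** *Every sampler using moves from such a family has $\operatorname{cost}(Q)\ge\operatorname{tr}(\Xi L^{-1})/(2\beta)$. For Gibbs samplers the factor $2$ can be omitted.*

*Proof.* Take $f(x)=\xi^\top x^1$, and let $f_i=f-\mathbb E_P[f\mid\text{orbit of move }i]$. A transition of $Q_i$ satisfies $f(y)-f(x)=f_i(y)-f_i(x)$. By symmetry,

$$\tfrac12\int(f(y)-f(x))^2P(dx)a_i(x)Q_i(x,dy)\le2\,\mathbb E_P[a_if_i^2]=2\bar a_i\,\xi^\top\Sigma_i\xi.$$

The equality uses Assumption 2. For a Gibbs step the left side equals $\bar a_i\,\xi^\top\Sigma_i\xi$. Summing over $i$ gives

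$$\operatorname{gap}(Q)\,L^{-1}\preceq2\sum_i\bar a_i\Sigma_i.$$

Now take the trace against $\Xi$. □

**Remark 1.** Without Assumption 2, a mixture of $M$ moves satisfies Lemma 1 up to a factor $O(\log(2Mm))$. Indeed, $f_i$ is a centered Gaussian under $P$. Truncating it gives

$$\mathbb E_P[a_if_i^2]\le\Big(\tau\bar a_i+\frac1{Mm}\Big)\,\xi^\top\Sigma_i\xi$$

for some $\tau=O(\log(2Mm))$. Put $W=\sum_i\bar a_i|\partial_i|$, which is at least $1$. The same proof gives $\operatorname{gap}(Q)\operatorname{tr}(\Xi L^{-1})\le2\beta(\tau W+1)\le2\beta(\tau+1)W$.

Our examples are *wired boxes*. They are obtained from $\{1,\dots,q\}^d\subset\mathbb Z^d$ by identifying all outside neighbors with $o$, and have $dq^{d-1}(q+1)$ edges.

A wired box has a Hamiltonian path that starts at $o$ and snakes through the box from a corner. Regard its vertices as poses. Subdivide every edge not on the path by a landmark, and give both halves the original precision. The result is a SLAM graph with at most twice as many edges. We mark its quantities with primes.

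**Lemma 2.** *If $(\Xi,\beta)$ is a certificate for all $k$-piece moves on the box, then $(\Xi,2\beta)$ is one on the SLAM graph, with $\Xi$ padded by zeros. Moreover, $\operatorname{tr}(\Xi L'^{-1})\ge\operatorname{tr}(\Xi L^{-1})$.*

*Proof.* Restricting a move to the poses gives a move with at most $k$ pieces (possibly none) and no more broken edges. Also $\mathcal E(g|_V)\le2\mathcal E'(g)$. By (2), the pose block of $\Sigma_i'$ is at most twice the covariance for the restricted move. Conversely, every function on the poses extends to the landmarks without increasing its energy. Hence the pose block of $L'^{-1}$ dominates $L^{-1}$. □

### Proof of Theorem 2

We use two classical facts.

*Sobolev inequality.* The inequality of Loomis and Whitney (1949) implies $|\partial S|\ge2d|S|^{1-1/d}$ for finite $S\subset\mathbb Z^d$. Apply this to the level sets of $|g|$ and use Minkowski's inequality. For finitely supported $g$ and $p=d/(d-1)$, we get

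$$\|g\|_p\le\frac1{2d}\sum_{uv}|g_u-g_v|. \tag{3}$$

*Grothendieck's inequality for positive semidefinite matrices* (see Nesterov, 1998). If $C,N\succeq0$ and $N_{jj}\le1$ for all $j$, then

$$\operatorname{tr}(NC)\le\frac\pi2\max_{\sigma_j=\pm1}\sigma^\top C\sigma. \tag{4}$$

Take the wired box with $d\ge6$, $q=d^2$ and unit precisions. Define

$$\Xi_{uv}=K(u-v),\qquad K(z)=\frac1{1+|z|^2/d}=\int_0^\infty e^{-s}e^{-s|z|^2/d}\,ds.$$

This is a mixture of Gaussian kernels, so $\Xi\succeq0$.

**Step 1: one piece.** For $r\ge1$,

$$\#\{z\in\mathbb Z^d:|z|^2\le dr^2\}\le e^{d/2}\Big(\sum_{j\in\mathbb Z}e^{-j^2/(2r^2)}\Big)^d\le\big(\sqrt e\,(1+\sqrt{2\pi}\,r)\big)^d\le(6r)^d.$$

Assign each $z$ with $\|z\|_\infty<q$ to the least $j\ge0$ for which $|z|^2\le d4^j$. Then $j\le J:=\lceil\log_2q\rceil$ and $K(z)\le4^{1-j}$. Each $j$ therefore contributes at most $(6\cdot2^j)^d\,2^{d(1-j)}=12^d$ to $\sum_zK(z)^{d/2}$.

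Since $J+1\le2^{d/2}$, the $\ell_{d/2}$ norm of $K$ on this range is at most $288$. By Hölder's inequality, every subset $S$ of the box satisfies

$$\mathbf 1_S^\top\Xi\mathbf 1_S\le288\,|S|^{2-2/d}. \tag{5}$$

**Step 2: many pieces.** Fix a move $i$ with at most $k$ pieces $S_j$, and put $\alpha_j=|S_j|^{1/p}$. Let $\sum_jy_j\mathbf 1_{S_j}$ be a centered Gaussian vector with covariance $\Sigma_i$, and let $C$ be the covariance of $(\alpha_jy_j)_j$. Put

$$N_{jl}=\frac{\mathbf 1_{S_j}^\top\Xi\mathbf 1_{S_l}}{288\,\alpha_j\alpha_l}.$$

Then $N\succeq0$, its diagonal is at most $1$ by (5), and $\operatorname{tr}(\Xi\Sigma_i)=288\operatorname{tr}(NC)$.

Now take any signs $\sigma_j$ and any deterministic $g=\sum_jy_j\mathbf 1_{S_j}$. Hölder's inequality, (3) and Cauchy-Schwarz on $\partial_i$ give

$$\Big|\sum_j\sigma_j\alpha_jy_j\Big|\le k^{1/d}\|g\|_p\le\frac{k^{1/d}}{2d}\sqrt{|\partial_i|\,\mathcal E(g)}.$$

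By (2), $\sigma^\top C\sigma\le k^{2/d}|\partial_i|/(4d^2)$. By (4), $(\Xi,\beta)$ is a certificate for all $k$-piece moves, with

$$\beta=36\pi\,k^{2/d}/d^2.$$

**Step 3: the trace.** Let $R_t$ be the random walk on $\mathbb Z^d$ that crosses each incident edge at rate one. Start it uniformly in the box, and let $\zeta$ be its exit time. Since $L^{-1}$ is the Green function of the killed walk,

$$\operatorname{tr}(\Xi L^{-1})=q^d\int_0^\infty\mathbb E\big[K(R_t-R_0);\,t<\zeta\big]\,dt.$$

Each coordinate of $R_t-R_0$ is a martingale with variance $2t$. By Doob's inequality, the expected difference between its maximum and minimum up to time $t$ is at most $4\sqrt{2t}$. This difference bounds the number of starting values from which that coordinate exits. Hence

$$\Pr(\zeta\le t)\le4d\sqrt{2t}/q\le\tfrac12\qquad\text{for }t\le d^2/128.$$

Markov's inequality gives $\Pr(|R_t-R_0|^2>8dt)\le1/4$. Therefore

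$$\operatorname{tr}(\Xi L^{-1})\ge\frac{q^d}4\int_0^{d^2/128}\frac{dt}{1+8t}=\frac{q^d}{32}\log\Big(1+\frac{d^2}{16}\Big).$$

**Step 4: parameters.** The associated SLAM graph has at most $3d^{2d+1}$ vertices and $m\le4dq^d$ edges. Lemmas 1 and 2 give

$$\operatorname{cost}(Q)=\Omega\big(k^{-2/d}\,m\,d\log d\big).$$

Choose the largest $d$ with $3d^{2d+1}\le n$. Then $n<3(d+1)^{2d+3}$, so $\log n=O(d\log d)$ and $n^{2/d}=O(d^4)=O(\log^4n)$. For $k\le n^\delta$ it follows that $k^{2/d}=O((\log n)^{4\delta})$, uniformly in $\delta\in[0,1]$. □

### Proof of Theorem 3

Take the wired $q\times q$ box, with horizontal precisions $\rho$ and vertical precisions $1$. We use $\Xi=I$. For $\rho=k=1$, the computation is a discrete counterpart of the fact that the planar Sobolev embedding is not 2-summing (Kislyakov, 1975).

Suppose $S$ has $\ell_1$ horizontal and $\ell_2$ vertical boundary edges. Every occupied row and column contributes at least two, so $\ell_1\ell_2\ge4|S|$. By Cauchy-Schwarz,

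$$c(\partial S)\,|\partial S|=(\rho\ell_1+\ell_2)(\ell_2+\ell_1)\ge(1+\sqrt\rho)^2\ell_1\ell_2\ge4(1+\sqrt\rho)^2|S|. \tag{6}$$

We next use the matrix-tree theorem for minors (Chaiken, 1982). It expresses the $(u,v)$ entry of an inverse grounded Laplacian as a ratio. The numerator is the total weight of spanning forests with two trees in which $u$ and $v$ both lie in the tree without the root. The denominator is the total weight of spanning trees. In particular, the inverse is a nonnegative combination of matrices $\mathbf 1_S\mathbf 1_S^\top$.

The matrix $\Pi_i^\top L\Pi_i$ is the grounded Laplacian obtained by identifying the vertices of each piece, and identifying the fixed vertices with $o$. Hence $\Sigma_i=\sum_S\omega_S\mathbf 1_S\mathbf 1_S^\top$, where $\omega_S\ge0$ and each $S$ is a union of pieces. These sets satisfy $\partial S\subset\partial_i$, and

$$\sum_S\omega_S\,c(\partial S)=\operatorname{tr}(L\Sigma_i)\le k.$$

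With (6), this gives $\operatorname{tr}\Sigma_i=\sum_S\omega_S|S|\le\beta|\partial_i|$ for $\beta=k/(4(1+\sqrt\rho)^2)$.

The eigenvalues of $L$ are $4\rho\sin^2\frac{\pi j}{2(q+1)}+4\sin^2\frac{\pi l}{2(q+1)}$ for $1\le j,l\le q$. Thus

$$\operatorname{tr}L^{-1}\ge\frac{q^2}{\pi^2}\sum_{j,l=1}^q\frac1{\rho j^2+l^2}. \tag{7}$$

For (a), keep only the terms with $j\le q/\sqrt\rho$ and $l\le j\sqrt\rho$. They sum to at least $\log(q/\sqrt\rho)/(4\sqrt\rho)$. Take $q=\lfloor\sqrt n/2\rfloor$. For large $n$, the associated SLAM graph has at most $4q^2\le n$ vertices and $O(q^2)$ edges, and $\log(q/\sqrt\rho)\ge(\log n)/5$. Lemmas 1 and 2 give the claim.

For (b), use the box itself, where $n=q^2+1$ and $m=2q(q+1)$. For fixed $\rho$, comparison with an integral shows that the sum in (7) is $\frac{\pi}{2\sqrt\rho}\log q+O(1)$. Hence $\operatorname{tr}L^{-1}\ge(1-o(1))\,m\log n/(8\pi\sqrt\rho)$. Apply Lemma 1 with $k=1$. □

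### Proof of Proposition 1

**Domination.** Extend $\xi\in\mathbb R^{V\setminus\{o\}}$ to a vector on $V$ with sum zero. Put $\mathsf N=\mathsf D^{-1/2}\mathsf L\mathsf D^{-1/2}$. Then

$$\sum_zd_z\,h_{z,t}h_{z,t}^\top=\mathsf D^{-1/2}e^{-2t\mathsf N}\mathsf D^{-1/2}.$$

Since $\mathsf D^{-1/2}\xi$ is orthogonal to $\ker\mathsf N$, integration gives

$$\xi^\top L^{-1}\xi=2\sum_zd_z\int_0^\infty(\xi^\top h_{z,t})^2\,dt. \tag{8}$$

For fixed $(z,t)$, direct integration gives $\int g_s\,e^s\,ds=\gamma h$. Constant staircases are orthogonal to $\xi$. Omitting them and applying Cauchy-Schwarz,

$$(\xi^\top h)^2\le\frac Z{\gamma^2}\int\frac{(\xi^\top g_s)^2}{\phi(g_s)}\,e^s\,ds.$$

Substituting into (8) proves $L^{-1}\preceq\sum_gw_g\,gg^\top$.

**Cost.** By (1),

$$\sum_gw_g\,\phi(g)^2=2\sum_zd_z\int_0^\infty\frac{Z^2}{\gamma^2}\,dt. \tag{9}$$

We compare the integrand with

$$\mathcal I=\sum_{e=uv}c_e(h_u-h_v)(\log h_u-\log h_v)=-\frac d{dt}\sum_vd_vh_v\log h_v.$$

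As $t$ runs from $0$ to $\infty$, $h$ goes from $\mathbf 1_z/d_z$ to the constant $1/(2m)$. Hence

$$\sum_zd_z\int_0^\infty\mathcal I\,dt=\sum_zd_z\log\frac{2m}{d_z}\le2m\log n. \tag{10}$$

The logarithmic mean is at most the arithmetic mean, and $\sum_{uv}(h_u+h_v)=1$. Cauchy-Schwarz therefore gives

$$\Big(\sum_{e=uv}\sqrt{c_e}\,|h_u-h_v|\Big)^2\le\mathcal I/2. \tag{11}$$

Orient each edge so that $h_u\ge h_v$. It can belong to $\partial g_s$ only when $\log h_v-A\le s<\log h_u$. This interval has $e^s\,ds$-measure at most $h_u-h_v+Ah_v$. Summing over edges,

$$\int|\partial g_s|\,e^s\,ds\le3A/2.$$

Counting the thresholds between $\log h_v$ and $\log h_u$ shows that

$$0\le g_s(u)-g_s(v)\le\frac{\log h_u-\log h_v}{A}+\frac1k.$$

Use this bound on one factor of $(g_s(u)-g_s(v))^2$ and integrate the other. With $A'=\sum_{uv}c_e|h_u-h_v|$, we get

$$\int\mathcal E(g_s)\,e^s\,ds\le\gamma\Big(\frac{\mathcal I}A+\frac{A'}k\Big).$$

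Since $1\le\sqrt{c_e}\le\sqrt\rho$, (11) gives $AA'\le\sqrt\rho\,\mathcal I/2$. Also $\gamma\ge1/e$, because $A\le1$. By Cauchy-Schwarz, $Z^2$ is at most the product of the last two integrals. Hence

$$\frac{Z^2}{\gamma^2}\le\frac{3e}2\Big(1+\frac{\sqrt\rho}{2k}\Big)\mathcal I.$$

Together with (9), (10) and $6e<17$, this proves the bound for general $k$.

For $k=1$, we have $\gamma=1$, and $g_s$ is the indicator of a set $S$. Sum the inequality $c_e+\sqrt\rho\le(1+\sqrt\rho)\sqrt{c_e}$ over $\partial S$ and apply the arithmetic-geometric mean inequality. This gives $\phi(g_s)\le\sqrt\Gamma\sum_{e\in\partial S}\sqrt{c_e}$. Integrating and using (11), we get $Z^2\le\Gamma\mathcal I/2$. So (9) is at most $2\Gamma\,m\log n$. □

**A mixture of polynomial size.** The nonzero eigenvalues $\lambda$ of $\mathsf N$ lie in $[1/(2mn),2\rho]$. Draw $\vartheta$ uniformly from $[0,1)$, and keep the times $t_j=2^{j+\vartheta}$ that lie in $[1/(4\rho),2mn]$. For each $\lambda$ some $t_j\lambda$ lies in $[1/2,1)$, so

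$$1/\lambda\le e^2\sum_jt_je^{-2t_j\lambda}.$$

Replacing $2\int dt$ in (1) by $e^2\sum_jt_j$ therefore preserves domination. In expectation over $\vartheta$, it multiplies the cost bound by at most $e^2/(2\log2)<6$. Each pair $(z,t_j)$ yields at most $kn$ nonconstant staircases, whose weights are explicit once $h_{z,t_j}$ is computed.

### Proof of Theorem 4

The next lemma adapts the transport argument of Ascolani et al. (2024) to overcomplete families of directions. It uses the Brenier map in the manner of Barthe (1998). Write $\mathcal D(\mu)$ for relative entropy with respect to $P$.

**Lemma 3.** *Let $P\propto e^{-U}$ on a Euclidean space, where $U\in C^2$ and $0\prec H\preceq\nabla^2U\preceq\kappa H$. Suppose finitely many matrices $F_i$ and weights $\lambda_i>0$ satisfy*

$$F_i^\top HF_i=I,\qquad\sum_i\lambda_iF_iF_i^\top\succeq H^{-1}.$$

*Let $G_i$ resample exactly along $\operatorname{range}F_i$, and put $\Lambda=\sum_i\lambda_i$. If $\mathcal D(\mu)<\infty$, then*

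$$\sum_i\lambda_i\,\mathcal D(\mu G_i)\le(\Lambda-1/\kappa)\,\mathcal D(\mu).$$

*Proof.* Change coordinates linearly so that $\sum_i\lambda_iF_iF_i^\top=I$. Then $H\succeq I$ and $F_i^\top F_i\preceq I$.

We may assume that $d\mu/dP$ is smooth and bounded away from $0$ and $\infty$. Such densities approximate any density of finite entropy in $L^1(P)$, with convergence of entropies, and the left side is lower semicontinuous.

Let $\Phi$ be the Brenier map from $\mu$ to $P$. Both densities are positive and locally Hölder on the whole space. So $\Phi$ is a $C^1$ diffeomorphism whose derivative $J$ is symmetric positive definite (Cordero-Erausquelin and Figalli, 2019). Put

$$\theta=1/\kappa,\qquad v(x)=\Phi(x)-x,\qquad\Phi_i(x)=x+\theta F_iF_i^\top v(x).$$

The map $\Phi_i$ preserves each fiber $x+\operatorname{range}F_i$. Its derivative along the fiber is

$$J_i=I-\theta F_i^\top F_i+\theta F_i^\top JF_i\succ0.$$

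Hence $\Phi_i$ is injective, with Jacobian determinant $\det J_i$.

For a unit eigenvector $u$ of $J_i$, the number $u^\top J_iu$ is a convex combination of $1$ and the eigenvalues of $J$. Concavity gives $\log(u^\top J_iu)\ge\theta\,u^\top F_i^\top(\log J)F_iu$. Summing over an eigenbasis and then over $i$,

$$\sum_i\lambda_i\log\det J_i\ge\theta\log\det J. \tag{12}$$

The upper Hessian bound, followed by $\nabla^2U\succeq I$, gives

$$\sum_i\lambda_i\big(U\circ\Phi_i-U\big)\le\theta\big(\nabla U^\top v+\tfrac12|v|^2\big)\le\theta\big(U\circ\Phi-U\big). \tag{13}$$

For an injective $C^1$ map $\Psi$ with positive Jacobian, a change of variables gives

$$\mathcal D(\Psi_\#\mu)-\mathcal D(\mu)=\mathbb E_\mu\big[U\circ\Psi-U-\log\det\nabla\Psi\big],$$

and the integrand has integrable negative part. Subtract (12) from (13), integrate, and use $\Phi_\#\mu=P$. The result is

$$\sum_i\lambda_i\big(\mathcal D((\Phi_i)_\#\mu)-\mathcal D(\mu)\big)\le-\theta\,\mathcal D(\mu).$$

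Since $\Phi_i$ preserves fibers, $\mu G_i=((\Phi_i)_\#\mu)G_i$. Data processing gives $\mathcal D(\mu G_i)\le\mathcal D((\Phi_i)_\#\mu)$, which completes the proof. □

*Proof of Theorem 4.* By Proposition 1, Lemma 3 applies with

$$H=L\otimes I_\nu,\qquad F_g=\mathcal E(g)^{-1/2}g\otimes I_\nu,\qquad\lambda_g=w_g\mathcal E(g).$$

The exact version is $Q=\sum_g(\lambda_g/\Lambda)G_g$. By convexity of $\mathcal D$, each step multiplies relative entropy by at most $1-1/(\kappa\Lambda)$.

Next apply Lemma 3 to $d\mu=(1+\eta f)\,dP$, with $f$ bounded and centered, and let $\eta\to0$. Each $G_g$ is an orthogonal projection in $L^2(P)$, so we obtain $\operatorname{gap}(Q)\ge1/(\kappa\Lambda)$. By Proposition 1, a step breaks at most $\min\{m,\,Bm\log n/\Lambda\}$ edges in expectation. This proves the cost bound in (a). Running $\lceil\kappa\Lambda\log(1/\varepsilon)\rceil$ steps proves the entropy bound.

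For (b), the potential $y\mapsto U(x+F_gy)$ has Hessian between $I$ and $\kappa I$. For such a potential on $\mathbb R^\nu$, random-walk Metropolis with increments $N(0,I/(2\kappa\nu))$ has spectral gap at least $1/(C_0\kappa\nu)$ (Andrieu et al., 2024, Theorem 1). Integrating over fibers, the Dirichlet form of Procedure 1 is at least $1/(C_0\kappa\nu)$ times that of the exact version. □

### Proof of Theorem 5

Here $m=2T$, $n\le2T$ and $\Gamma=\kappa=1$, so the upper bound is Theorem 4(a).

For the lower bound, let $\xi$ equal $1$ at $X_s$ for $r/2<s\le r$, equal $-1$ at $X_s$ for $r<s\le3r/2$, and vanish elsewhere. Then $\xi^\top\mathbf 1_{S_t}=0$ unless $r/2<t\le3r/2$.

For $t$ in that range, $|\xi^\top\mathbf 1_{S_t}|\le r/2$. Also, at least $r/2$ landmarks satisfy $i<t\le i+r$. Each of these has a broken observation edge, whatever its anchor. Thus $(\xi^\top\mathbf 1_S)^2\le|\partial S|^2$ for every $S=S_t$, and the same clearly holds for singletons. So $(\xi\xi^\top,1)$ is a certificate.

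Define $g(X_s)=-\sin(2\pi s/r)$ and $g(Y_i)=-\sin(2\pi i/r)$. Observation edges contribute no energy, so $\mathcal E(g)\le8\pi^2/r$. Moreover,

$$\xi^\top g=\sum_{s=1}^r|\sin(2\pi s/r)|\ge r/2.$$

Hence $\xi^\top L^{-1}\xi\ge r^3/(32\pi^2)$. Lemma 1 gives cost at least $r^3/(64\pi^2)=T^3/(512\pi^2)$. With a fixed anchoring there are $O(T)$ moves, and Remark 1 gives the last claim. □

**Remark 2.** No fixed spanning tree achieves the bound of Theorem 4 in general. Take a Gaussian target with unit precisions on a cubic expander, and any spanning tree. Some tree edge $uv$ has at least $(n-1)/3$ vertices on each side, so its fundamental cut $S$ has $|\partial S|=\Omega(n)$. The vector $\xi=\mathbf 1_u-\mathbf 1_v$ is orthogonal to the indicator of every other fundamental cut. Hence $(\xi\xi^\top,|\partial S|^{-2})$ is a certificate for these cuts. Testing with the indicator of a nonroot endpoint gives $\xi^\top L^{-1}\xi\ge1/3$. By Lemma 1, every sampler using only these cuts costs $\Omega(n^2)$, whereas Theorem 4 gives $O(n\log n)$.
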